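\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\softmax}{\mathsf{softmax}}

\title{A Short Proof that Softmax Attention Learns\\ Constrained Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hu, Zhang, Su, Song and Liu (2025): under teacher forcing, one gradient step on a single softmax-attention head reveals the $k$ relevant bits of an AND/OR function of $d$ inputs. The proof consists of one expectation, one use of Hoeffding's inequality, and one identity. The identity says that, up to a factor close to $1$ in each coordinate, the learned vector is an explicit convex combination of the true support indicator and the constant vector $k/d$. We obtain the original rate and confidence for every even $k\le d$, with explicit constants. We also prove the companion lower bound in one paragraph, after a necessary correction to its statement, and with the optimal exponent in the sample size.
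\end{abstract}

\section{Introduction}

We revisit the problem of learning a $k$-bit AND/OR of $d$ uniform bits with one softmax-attention head. Hu, Zhang, Su, Song and Liu \cite{hzs+25} show that a single gradient step finds the relevant bits, provided a teacher splits them into pairs and reveals the product of each pair. They also argue that final labels alone do not suffice.

Their proof of the positive result adapts the analysis of parity by Kim and Suzuki \cite{ks25}. It proves concentration for products of input bits, splits the gradient into four sums, and estimates each sum. It then controls the softmax through several inequalities and an auxiliary algebraic fact. This leads us to ask:
\begin{quote}
Can the outcome of the gradient step be written down directly?
\end{quote}
It can, up to a small relative error, and the theorem follows from the formula.

\begin{theorem}[Upper Bound, Informal Version of Theorem~\ref{thm:upper}]\label{thm:upper_informal}
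After one teacher-forced step of size $\eta$, with high probability the learned vector is, up to a small relative error,
\[
(1-\theta)\cdot(\text{support indicator})+\theta\cdot\frac kd\one_d,
\qquad\text{where } 0\le\theta\le d\,e^{-\eta/(8d)}.
\]
\end{theorem}

\begin{theorem}[Lower Bound, Informal Version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
From $n$ examples with final labels only, no algorithm estimates a coordinate of the support indicator with advantage more than $n2^{-k}$ over the best constant guess.
\end{theorem}

\paragraph{Contributions.} The two phenomena were identified in \cite{hzs+25}. Our contribution is to shorten their proofs.
\begin{itemize}
\item \textbf{Upper bound (Theorem~\ref{thm:upper_informal}).} We prove their main result, \cite[Theorem 4.1]{hzs+25}, at full strength. Only one of the four terms of the gradient is evaluated, and no lemma on interaction terms is needed. A single identity treats relevant and irrelevant coordinates together.
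\item \textbf{Lower bound (Theorem~\ref{thm:lower_informal}).} We replace a Chernoff bound and a count of consistent subsets by a comparison with constant labels. The printed statement of \cite[Theorem 4.2]{hzs+25} is false (Remark~\ref{rem:correction}). We prove the coordinatewise statement that its proof addresses, for a larger range of $n$.
\end{itemize}

\section{Related Work}

\paragraph{Intermediate Supervision.}
Wies, Levine and Shashua \cite{wls23} show that supervising subtasks makes parity learnable by recurrent networks. Kim and Suzuki \cite{ks25} prove a one-step result for Transformers. The general plan, which is to locate a signal in the initial gradient and amplify it by a large step, is theirs. Their expansion into interaction terms is reused in \cite{hzs+25} and, for multi-layer models, in \cite{hzw+26}. The proof in \cite{hzs+25} is the only earlier proof of Theorem~\ref{thm:upper} that we know.

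Lyu, Jia, Cai and Zhu \cite{ljcz26} treat parity, AND and OR together. They reduce learnability to a gap in one component of the expected gradient, and our first step has the same spirit. Their one-update theorem uses the sign of a population policy gradient, in a model with a feedforward layer. Taking signs makes the two relevant weights exactly equal. Here those weights must stay balanced under sampling error and oracle error.

\paragraph{Symmetry and Stability of Softmax.}
Wang, Wei, Hsu and Lee \cite{wwhl24} use symmetry to reduce the population dynamics of sparse token selection to two attention scores; see also \cite{zzgc26}. We also use two standard properties of softmax: it ignores a common shift, and moving each weight by at most $\tau$ changes each score by a factor of at most $e^{2\tau}$. The second is the calculation behind the exponential mechanism of McSherry and Talwar \cite{mt07}. Our simplification comes from carrying this relative error through to the final row sums, which have a closed form.

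\paragraph{Learning Conjunctions.}
That an almost constant target is hard to identify is folklore; compare Angluin's adversary argument for singletons \cite{ang88}. Our lower bound is an instance of it. The elimination algorithm in Remark~\ref{rem:correction} is due to Valiant \cite{val84}.

\section{Preliminaries and Problem Setup}

The model and the problem are those of \cite{hzs+25}.

\paragraph{Notation.}
Let $[d]=\{1,\dots,d\}$, and let $\one_d$ be the all-ones vector. The indicator vector of $b\subseteq[d]$ is $v_b$. For $x\in\{0,1\}^d$, we write $x_j$ for its $j$-th bit and $\bar x=\frac1d\sum_jx_j$ for its average. For $B\ge0$, the notation $A=e^{\pm\tau}B$ means $e^{-\tau}B\le A\le e^{\tau}B$. Adding such relations does not increase $\tau$.

\paragraph{Softmax Attention Layer.}
For weights $W\in\R^{d\times t}$ and data $X\in\R^{n\times d}$, set
\[
\softmax(W)_{j,m}:=\frac{e^{W_{j,m}}}{\sum_{l=1}^de^{W_{l,m}}},
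\qquad
\mathrm{Att}_W(X):=X\,\softmax(W).
\]

\paragraph{Gradient Oracle.}
A $\xi$-approximate oracle $\widetilde\nabla$ returns the gradient with an error of at most $\xi$ in each entry. The error may depend arbitrarily on the data. This covers the exact gradient, as well as any oracle with Euclidean error at most $\xi$.

\paragraph{Problem Setup.} The object to be learned is the support of the function.

\begin{definition}[The $k$-Boolean Problem]\label{def:problem}
Let $2\le k\le d$, and let $b\subseteq[d]$ be a hidden set of size $k$. The rows $x^1,\dots,x^n$ of $X$ are independent and uniform on $\{0,1\}^d$. The label vector $y$ has entries $y_i=\prod_{j\in b}x^i_j$ for AND, and $y_i=1-\prod_{j\in b}(1-x^i_j)$ for OR. The task is to estimate $v_b$.
\end{definition}

\section{Main Theory}

\subsection{Upper Bound: One Gradient Step in Closed Form}

\paragraph{Teacher Forcing.}
Let $k=2t$, and split $b$ into disjoint pairs $P_1,\dots,P_t$. The teacher supplies the hints $h_m(x):=\prod_{j\in P_m}x_j$ through the matrix $E_{i,m}:=h_m(x^i)$. The loss, the update from $W^{(0)}=0$, and the estimate of $v_b$ are
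\[
L(W):=\frac1{2n}\|\mathrm{Att}_W(X)-E\|_F^2,\qquad
W^{(1)}:=-\eta\,\widetilde\nabla L(0),\qquad
\widehat v:=2\,\softmax(W^{(1)})\one_t.
\]
None of these involves $y$, so the next theorem applies to both AND and OR.

\begin{theorem}[Upper Bound with Teacher Forcing; Theorem 4.1 of \cite{hzs+25}]\label{thm:upper}
Fix $\epsilon>0$. Let $d$ be sufficiently large and let $2\le k\le d$ be even. Suppose that $n=\Omega(d^\epsilon)$, that $\eta=\Theta(d^{1+\epsilon/8})$, and that the oracle has error $\xi=O(d^{-1-\epsilon/4})$. Then for every $b$ and every pairing, with probability at least $1-\exp(-d^{\epsilon/2})$,
\[
\|2\,\softmax(W^{(1)})\one_t-v_b\|_\infty=O(d^{-\epsilon/8}).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Put $\lambda=\eta/d$. There are two steps.

\paragraph{Step 1: The Weights.}
By symmetry, the expected gradient in column $m$ depends on $j$ only through $\E[h_mx_j]$, which is $1/4$ on $P_m$ and $1/8$ elsewhere. So the update lifts $P_m$ by $\lambda/8$ above the rest of the column, up to a small error $\tau$ in each entry.

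\paragraph{Step 2: The Output.}
Normalizing the columns and summing the rows gives
\[
\widehat v_j=e^{\pm2\tau}\,\frac{k+2a(v_b)_j}{d+2a},\qquad a=e^{\lambda/8}-1,
\]
and $a$ is much larger than $d$. The complete proof is in Appendix~\ref{sec:upper}.
\end{proof}

\paragraph{Discussion.}
Three parts of the original proof are no longer needed.
\begin{itemize}
\item \textbf{The Interaction Lemma.} Each gradient entry is already an average of independent bounded variables. Hoeffding's inequality applies to it directly, so \cite[Lemma D.2]{hzs+25} can be dropped.
\item \textbf{The Four Estimates.} Of the terms $A_1,\dots,A_4$ estimated in \cite[Appendix E]{hzs+25}, three have means that are constant down each column. Softmax cancels such constants, so their values do not matter.
\item \textbf{The Softmax Case Analysis.} The original proof bounds the scores outside a pair, the total score of the pair, and the ratio within the pair. It combines these through \cite[Fact C.4]{hzs+25}, and then separates $j\in b$ from $j\notin b$. The formula in Step 2 replaces all of this.
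\end{itemize}

\subsection{Lower Bound: The Labels Are Constant}

\begin{theorem}[Hardness without Hints]\label{thm:lower}
In Definition~\ref{def:problem}, let $b$ be a uniformly random $k$-subset of $[d]$, independent of $X$. Every estimator $F(X,y)\in\R^d$, possibly randomized, satisfies
\[
\min_{j\in[d]}\E\big|(v_b-F(X,y))_j\big|\ \ge\ \min\{k/d,\,1-k/d\}-n2^{-k}.
\]
In particular, the subtracted term is $e^{-\Omega(d)}$ when $k=\Theta(d)$ and $n\le2^{(1-c)k}$ for a fixed $c>0$.
\end{theorem}

The proof is in Appendix~\ref{sec:lower}. The theorem covers any model trained on $(X,y)$ by any algorithm. For comparison, the proof in \cite[Appendix F]{hzs+25} takes $n=O((16/15)^{k/2})$.

\begin{remark}[Two Necessary Corrections]\label{rem:correction}
Take $k=d/2$.

First, \cite[Theorem 4.2]{hzs+25} prints the minimum over $j$ inside the expectation. The estimator $F\equiv0$ makes that quantity zero, while the claimed bound tends to $1/2$. The proof given there fixes $j$ before averaging, as we do.

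Second, the hypothesis $n=e^{\Theta(d)}$ requires a restriction on its constant. For AND, output the indicator of the coordinates that equal $1$ in every positive example. All of $b$ is kept, and each example removes a given $j\notin b$ with probability $2^{-k-1}$. So the output equals $v_b$ except with probability at most $d\exp(-n2^{-k-1})$. Complementing inputs and labels handles OR. Hence hardness fails for $n\ge2^{(1+c)k}$, and the exponent in Theorem~\ref{thm:lower} is optimal.
\end{remark}

\subsection{Practical Implications}

\paragraph{Step Size and Sample Size.}
The explicit bound \eqref{eq:explicit} below shows how to tune the step. Use exact gradients, and take $\lambda=8\log(6d)$ and $\delta=1/(24\lambda)$. The error is then at most $e^{1/12}-1+1/6<1/2$, with probability at least $1-1/d$ once $n\ge6\delta^{-2}\log d$. Thus rounding $\widehat v$ recovers $b$ exactly from $O(\log^3d)$ examples.

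\paragraph{Choice of Hints.}
The proof needs only that a hint correlates equally with the two bits of its pair, and by a smaller common amount with all other bits. Appendix~\ref{sec:extensions} checks this for OR hints, noisy hints and local majority.

\section{Conclusion}

The teacher-forcing theorem of \cite{hzs+25} follows from the gap $\frac14-\frac18$ between two correlations, together with the row and column sums of the matrix that records the pairs. The lower bound holds because, with far fewer than $2^k$ examples, the labels are almost always constant.

\appendix
\bigskip
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{sec:limitations} records the limitations, and Appendix~\ref{sec:tool} states the one outside result we use. Appendices~\ref{sec:upper} and~\ref{sec:lower} prove the two bounds. Appendix~\ref{sec:extensions} treats other hints.

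\section{Limitations}\label{sec:limitations}

As in \cite{hzs+25}, we assume uniform inputs, zero initialization and attention scores that depend only on position. The argument does not cover parity hints, which are uncorrelated with every single bit. The lower bound concerns the support only: a constant already predicts the label with error $2^{-k}$.

\section{Probability Tool}\label{sec:tool}

\begin{lemma}[Hoeffding's Inequality \cite{hoe63}]\label{lem:hoeffding}
The average of $n$ independent random variables with values in $[-1,1]$ differs from its mean by more than $\delta>0$ with probability at most $2e^{-n\delta^2/2}$.
\end{lemma}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}[Theorem~\ref{thm:upper} Restated, with Explicit Constants]
Let $n\ge1$, $\eta,\delta>0$ and $\xi\ge0$. Put $\lambda:=\eta/d$ and $\tau:=\lambda\delta+\eta\xi$. With probability at least $1-d^2e^{-n\delta^2/2}$,
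\begin{equation}\label{eq:explicit}
\|\widehat v-v_b\|_\infty\le e^{2\tau}-1+d\,e^{-\lambda/8}.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:upper}, the error is therefore $O(d^{-\epsilon/8})$ with probability at least $1-\exp(-d^{\epsilon/2})$.
\end{theorem}

\begin{proof}
Let $M\in\{0,1\}^{d\times t}$ have $M_{j,m}=1$ exactly when $j\in P_m$. Each column of $M$ sums to $2$, and row $j$ sums to $(v_b)_j$.

\paragraph{Step 1: The Weights.}
On input $x$, the $m$-th output of the layer is $\sum_le^{W_{l,m}}x_l/\sum_le^{W_{l,m}}$. At $W=0$ it equals $\bar x$, and its derivative in $W_{j,m}$ is $(x_j-\bar x)/d$. Hence $-d\,\nabla L(0)_{j,m}$ is the average over the $n$ examples of
\[
Z_{j,m}:=(h_m-\bar x)(x_j-\bar x)\in[-1,1].
\]
Write $Z_{j,m}=h_mx_j-\bar x\,(x_j+h_m-\bar x)$. The mean of the second term does not depend on $j$, because $\E[\bar xx_j]$ does not. The first term is a product of two distinct bits if $j\in P_m$, and of three otherwise. So
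\[
\E Z_{j,m}=c_m+M_{j,m}/8
\]
for some number $c_m$. Apply Lemma~\ref{lem:hoeffding} to each of the $dt\le d^2/2$ entries and add the oracle error. With probability at least $1-d^2e^{-n\delta^2/2}$,
\begin{equation}\label{eq:weights}
\big|W^{(1)}_{j,m}-\lambda c_m-\lambda M_{j,m}/8\big|\le\tau\qquad\text{for all }j,m.
\end{equation}

\paragraph{Step 2: The Output.}
Put $a:=e^{\lambda/8}-1$. Then \eqref{eq:weights} reads $\exp(W^{(1)}_{j,m})=e^{\pm\tau}e^{\lambda c_m}(1+aM_{j,m})$. Dividing by the column sum gives
\[
\softmax(W^{(1)})_{j,m}=e^{\pm2\tau}\,\frac{1+aM_{j,m}}{d+2a}.
\]
Summing over $m$ and doubling gives $\widehat v_j=e^{\pm2\tau}u_j$, where
\[
u:=\frac{k\one_d+2a\,v_b}{d+2a}=(1-\theta)\,v_b+\theta\,\frac kd\one_d,
\qquad
\theta:=\frac d{d+2a}\le d\,e^{-\lambda/8}.
\]
This convex combination lies in $[0,1]^d$, so $\|\widehat v-u\|_\infty\le e^{2\tau}-1$. Also $\|u-v_b\|_\infty\le\theta$. This proves \eqref{eq:explicit}.

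For Theorem~\ref{thm:upper}, take $\delta=2d^{\epsilon/4}/\sqrt n=O(d^{-\epsilon/4})$. Then $\lambda=\Theta(d^{\epsilon/8})$ and $\tau=O(d^{-\epsilon/8})$, so the right side of \eqref{eq:explicit} is $O(d^{-\epsilon/8})$. For large $d$, the failure probability is at most $d^2\exp(-2d^{\epsilon/2})\le\exp(-d^{\epsilon/2})$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $j$. By conditioning on its random seed, we may assume that $F$ is deterministic. We may also clip $F_j$ to $[0,1]$, since this cannot increase the error. Let $y^0$ be the all-zeros vector for AND and the all-ones vector for OR. A union bound gives $\Pr[y\ne y^0]\le n2^{-k}$. The variable $G:=F_j(X,y^0)$ is independent of $(v_b)_j$, which equals $1$ with probability $k/d$. Therefore
\[
\E|(v_b)_j-G|=\frac kd\,(1-\E G)+\Big(1-\frac kd\Big)\E G\ \ge\ \min\{k/d,\,1-k/d\}.
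\]
The errors $|(v_b)_j-F_j(X,y)|$ and $|(v_b)_j-G|$ lie in $[0,1]$ and agree when $y=y^0$. Their means thus differ by at most $n2^{-k}$.
\end{proof}

\section{Extension to OR Hints, Noise and Majority}\label{sec:extensions}

Appendix~\ref{sec:upper} uses only three facts about the hints: the examples together with their hints are i.i.d., $h_m\in[0,1]$, and
\[
\E[h_mx_j]=c'_m+\gamma M_{j,m}
\]
for some numbers $c'_m$, with $\gamma=1/8$. For any $\gamma>0$, the same proof gives \eqref{eq:explicit} with $\gamma\lambda$ in place of $\lambda/8$. So Theorem~\ref{thm:upper}, with the same estimate $\widehat v$, holds in each of the following cases. Noise and local majority were considered in \cite[Appendices G and H]{hzs+25}.
\begin{itemize}
\item \textbf{OR Hints.} For $h_m=\max_{j\in P_m}x_j$, the mean $\E[h_mx_j]$ is $1/2$ on $P_m$ and $3/8$ elsewhere. Thus $\gamma=1/8$.
\item \textbf{Noisy Hints.} Flip each AND or OR hint independently with a fixed probability $p<1/2$. This changes $\E[h_mx_j]$ to $p/2+(1-2p)\E[h_mx_j]$. Thus $\gamma=(1-2p)/8$.
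\item \textbf{Local Majority.} Here the inputs are uniform signs $s_j$, and the hints are $\frac12\sum_{j\in P_m}s_j$. Write $s_j=2x_j-1$. Since softmax columns sum to $1$, the loss is four times the loss for the hints $h_m=\frac12\sum_{j\in P_m}x_j$. This factor only rescales $\eta$ and $\xi$. The mean $\E[h_mx_j]$ is $3/8$ on $P_m$ and $1/4$ elsewhere. Thus $\gamma=1/8$.
\end{itemize}

\end{document}
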